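\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\top}}
\allowdisplaybreaks

\title{When Heavy Tails Make Two-Sided\\ t- and F-Tests Conservative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skewed, heavy tails are widely held to make the t-test overreject. This paper considers the two-sided t-test, and Hotelling's F-test of $d$ restrictions, for the mean of an i.i.d.\ sample from a population with an absolutely continuous component. Suppose the chi-squared critical value exceeds $d+2$, which for the t-test means a level $\alpha$ below 8.3\%. Then a finite variance suffices for the null rejection probability to be at most $\alpha+O(1/n)$. If in addition the fourth moment is infinite, the test is strictly conservative for all large $n$, however skewed the population. The $O(1/n)$ bound is uniform over classes defined by a fixed absolutely continuous component and a bound on the tail index that may slightly exceed $1/2$, so that the variance may be infinite. Adding a large multiple of the sum of squared leverages to the critical value gives level $\alpha$ over such a class at every sample size, with a power loss of $O(1/n)$ under four moments. This works whenever the tail index bound is below an explicit threshold $\xi^*>1/2$. Above $\xi^*$, validity over these classes forces a first-order loss of power. For the 5\% t-test, $\xi^*=0.545$.
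\end{abstract}

\section{Introduction}

Many hypotheses in econometrics take the form $H_0:\E[W_i]=0$ for i.i.d.\ vectors $W_1,\ldots,W_n\in\R^d$. In a clustered regression, for example, $W_i$ is the score of cluster $i$ at the hypothesized coefficients. The standard tests are the two-sided t-test for $d=1$ and the F-test for $d>1$. Unequal cluster sizes can give $W_i$ heavy tails, and then the normal approximation converges slowly: with a Pareto tail of index $\xi\in(1/3,1/2)$, the error in the distribution of the t-statistic is of order $n^{1-1/(2\xi)}$.

M\"uller (2020) asks for a test that does not overreject under such tails and gives up little power under thin ones. He models the extreme observations by extreme value theory, and proves that the resulting approximation converges faster than the normal one. He leaves F-type tests open, because joint extremes have no low-dimensional parametric model.

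A rate of convergence does not reveal the \emph{sign} of the error, and it is the sign that decides whether a test is valid. This paper determines the sign, and then uses the mechanism behind it to answer M\"uller's question in every fixed dimension without a model for the extremes. Throughout, the population has an absolutely continuous component, $\alpha$ is the nominal level, and $c$ is the $1-\alpha$ quantile of $\chi^2_d$.

The first main result concerns the unmodified tests. Suppose $c>d+2$, as is the case for the 5\% and 1\% t-tests. Then for every population with finite variance,
\begin{equation}\label{eq:intro}
\P(\text{reject }H_0)\le\alpha+O(1/n)\quad\text{under }H_0 .
\end{equation}
This is the order that Edgeworth expansions give under four moments. Here no third moment, symmetry or Pareto shape is needed. If the fourth moment is infinite, the rejection probability is strictly below $\alpha$ for all large $n$. Both conclusions extend to tail indices slightly above $1/2$, where the variance is infinite and the t-statistic is not asymptotically normal. In particular, under every population covered by M\"uller's refinement theorem, the usual two-sided 5\% t-test eventually underrejects.

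To see why, let $d=1$ and suppose that a sample contains one huge observation with small probability $t$. When that observation is present, the t-statistic is close to $\pm1$ and the test accepts. This lowers the rejection probability by about $\alpha t$. When it is absent, the t-statistic is biased by some amount $b$. A two-sided test is insensitive to a small bias, and its rejection probability rises only by a multiple of $b^2$. By the Cauchy--Schwarz inequality, $b^2$ is at most about $t$ times the variance of the tail relative to that of the rest. So the first effect dominates if the tail carries a small share of the variance. We show that for $c>d+2$ the same comparison works for outliers of every size.

The second main result identifies how far this mechanism can be pushed, at any level $\alpha$. We add to the critical value a large multiple of the sum of squared leverages. Over a class of populations with tail index bound $\xi$, defined in Condition~\ref{cond} below, the new test has level $\alpha$ \emph{at every sample size} if
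\begin{equation}\label{eq:threshold}
\frac{2\xi-1}{(1-\xi)^2}<\frac{\alpha}{\varphi_{d+2}(c)},
\end{equation}
where $\varphi_k$ is the $\chi^2_k$ density. Under four moments, it reaches a different decision from the usual test with probability $O(1/n)$. If the inequality in (\ref{eq:threshold}) is reversed, no test that is valid over these classes can match the local power of the usual test, even at bounded populations. At the 5\% level the threshold is $\xi^*=0.545$ for one restriction and $0.624$ for ten.

These results do not say that the t-test is accurate in small samples. The overrejections in M\"uller's simulations are real, and the sample size beyond which the usual test is conservative may be very large. The thresholds $d+2$ and $\xi^*$ are explicit and sharp, but the other constants are not made explicit, and no simulations are reported.

Section 2 reviews related work and introduces the tail condition. Section 3 presents the results on the usual tests, and Section 4 those on the new test. Section 5 concludes. All proofs are in the appendix.

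\section{Background}

\subsection{Relationship to Literature}

For \emph{symmetric} populations, the idea that long tails make the t-test conservative is old; see Efron (1969), Benjamini (1983) and, for Hotelling's test, Pinelis (1994). Bakirov and Sz\'ekely (2005) prove exact validity under scale mixtures of normals at levels up to about 8.3\%. Bobkov, G\"otze and Houdr\'e (2001) compare a combination of a normal variable and a random sign with a normal variable beyond $\sqrt3$. Their inequality is the scalar case of the sign statement in our Lemma~\ref{lem:one}. These arguments rest on symmetry, which rules out the bias $b$.

Without symmetry, Gin\'e, G\"otze and Mason (1997) characterize when the t-statistic is asymptotically standard normal, and Logan, Mallows, Rice and Shepp (1973) derive its limit under stable tails. Bentkus and G\"otze (1996) bound the rate of convergence. The closest precursor is Hall and Wang (2004), who find the leading term of the error in the normal domain of attraction. Their remainder is small relative to a quantity that includes the truncated skewness. Skewness cancels from the two-sided leading term, so in general this remainder can exceed the term whose sign is at issue. The exception relevant here is a scalar Pareto tail with $1/3<\xi<1/2$, for which Corollary~\ref{cor} below can also be deduced from their theorem.

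Bahadur and Savage (1956) show that valid inference about a mean needs restrictions on the tails, and our lower bound uses their device of a rare remote mass. Procedures that are valid in finite samples and asymptotically efficient are available under bounded support (Romano and Wolf, 2000) and under bounds on moments of order above two (Derumigny, Girard and Guyonvarch, 2025; Ramdas and Martinez-Taboada, 2026). Hammouda, Minsker and Ndaoud (2026) determine the optimal length of intervals, up to constant factors, in terms of the share of the variance due to moderate observations. Theorem~\ref{thm:new} below allows for infinite variance, has a power loss of order $1/n$, and locates the point at which efficiency ceases to be attainable.

\subsection{The Tail Condition}

Let $G$ be a nonzero absolutely continuous measure on $\R^d$ with bounded support, let $M>0$ and $1/2<\xi<1$, and put $\eps=1-1/(2\xi)\in(0,1/2)$. We write $\F(G,M,\xi)$ for the set of distributions $F$ of $W$ that satisfy the following.

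\begin{condition}\label{cond}
$F\ge G$ as measures, $\E[W]=0$, and for all unit vectors $u$ and all $x\ge M$,
\begin{equation}\label{eq:cond}
x^2\,\P(|u\tp W|>x)\le\eps\,\E[(u\tp W)^2\wedge x^2].
\end{equation}
\end{condition}

Inequality (\ref{eq:cond}) says that truncated second moments grow no faster than $x^{2-1/\xi}$, which is their growth under a Pareto tail of index $\xi$. It imposes no shape on the tail. Every mean-zero population with finite variance and an absolutely continuous component satisfies Condition~\ref{cond} for every $\xi>1/2$, with suitable $G$ and $M$. For $d=1$, finite variance can be replaced here by attraction to the normal law. By Karamata's theorem, (\ref{eq:cond}) also holds for large $M$ if $d=1$ and $\P(|W|>x)$ is regularly varying with exponent $-1/\xi'$, $\xi'<\xi$.

\subsection{Approximations to the t- and F-Statistics}

With $^+$ denoting the Moore--Penrose inverse, let
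\[
Q_n=\Big(\sum_iW_i\Big)\tp\Big(\sum_iW_iW_i\tp\Big)^{+}\Big(\sum_iW_i\Big).
\]
Hotelling's statistic, which for $d=1$ is the squared t-statistic, equals $(n-1)Q_n/(n-Q_n)$. By \emph{the usual test} we mean one that rejects when $Q_n>c_n$, for a fixed sequence $c_n=c+O(1/n)$. This covers normal, chi-squared, Student and F critical values.

For $d=1$, Student critical values and smooth populations with enough moments, the null rejection probability is
\begin{equation}\label{eq:edge}
\alpha+\frac{z\phi(z)}{n}\left[\frac{z^4+2z^2-3}{9}\,\kappa_3^2-\frac{z^2-3}{6}\,\kappa_4\right]+o(1/n),
\end{equation}
where $z=\sqrt c$, $\phi$ is the normal density, and $\kappa_3$ and $\kappa_4$ are skewness and excess kurtosis (Hall, 1988; Owen, 2025). The two terms pull in opposite directions, and the formula is silent when both are infinite.

\section{New Theoretical Results}

\subsection{An Exact Inequality without Symmetry}

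Let $Z\sim\mathcal N(0,I_d)$. Suppose the bulk of a sample contributes $Z$ to the sum and $I_d$ to the sum of outer products, and add one observation $x$. Its leverage is
\[
\theta(x)=|x|^2/(1+|x|^2),
\]
and it lowers the rejection probability by $\psi_c(|x|)$, where
\[
\psi_c(r)=\P(\chi^2_d>c)-\P\Big(\frac{(Z_1+r)^2}{1+r^2}+Z_2^2+\cdots+Z_d^2>c\Big).
\]
Lemma~\ref{lem:one} shows that $\psi_c(r)>0$ for all $r>0$ if $c>d+2$. A single outlier thus always helps, whatever its size and direction. Several outliers can reinforce each other. The first theorem shows that they cannot reverse the sign as long as their total variance is small.

\begin{theorem}\label{thm:exact}
Let $c>d+2$. There are $\eta,k>0$, depending only on $(c,d)$, with the following property. If $X_1,\ldots,X_m$ are independent of each other and of $Z$, have mean zero, and satisfy $\sum_i\E|X_i|^2\le\eta$, then
\[
\P\Big[\Big(Z+\sum_iX_i\Big)\tp\Big(I_d+\sum_iX_iX_i\tp\Big)^{-1}\Big(Z+\sum_iX_i\Big)>c\Big]\le\alpha-k\sum_i\E[\theta(X_i)^2].
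\]
\end{theorem}

There is no remainder term. The $X_i$ may be skewed, discrete and differently distributed.

\subsection{Size of the Usual Tests}

To treat finite and infinite variance together, we normalize by a positive definite matrix $A=A_n(F)$ such that $X=AW$ satisfies
\begin{equation}\label{eq:norm}
n\,\E\Big[\frac{XX\tp}{1+|X|^2}\Big]=I_d,\qquad\text{and we define}\qquad\delta_n=n\,\E[\theta(X)^2].
\end{equation}
This is an M-functional of scatter of the kind studied by Maronna (1976). It exists for large $n$ by Lemma~\ref{lem:norm}. The quantity $n\delta_n$ is a truncated kurtosis.

\begin{theorem}\label{thm:main}
Let $c>d+2$. There are $\xi_0>1/2$ and $0<k<K$, depending only on $(c,d)$, such that the following holds. For every $G$ and $M$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $F\in\F(G,M,\xi_0)$,
\[
\alpha-K\delta_n-C/n\ \le\ \P(Q_n>c_n)\ \le\ \alpha-k\delta_n+C/n .
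\]
In particular, the size of the usual test over $\F(G,M,\xi_0)$ is at most $\alpha+O(1/n)$. If $F$ is in this class and $\E|W|^4=\infty$, then $n\delta_n\to\infty$, and so $\P(Q_n>c_n)<\alpha$ for all large $n$.
\end{theorem}

The proof expands the rejection probability as $\alpha-n\E[\psi_c(|X|)]$, up to negligible changes in the arguments of $\psi$, plus a remainder of order $\gamma_n^2+1/n$. Here $\gamma_n=n\E[|X|\theta(X)]$ is a quantity of Berry--Esseen type. The tail condition then gives $\gamma_n^2\le K\eps\delta_n+C/n$. It is essential that the constants multiplying $\delta_n$ and $\gamma_n^2$ do not depend on the population. This is what allows a fixed $\xi_0>1/2$.

The same expansion gives the exact error under Pareto tails, and shows that the bound $d+2$ cannot be lowered.

\begin{corollary}\label{cor}
Let $c>0$. Suppose $W$ has mean zero, covariance $I_d$ and an absolutely continuous component, and that $\P(|W|>w)\sim(w/\sigma)^{-1/\xi}$ with $1/4<\xi<1/2$. Then
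\[
\P(Q_n>c_n)=\alpha-\big(\sigma^{1/\xi}J+o(1)\big)\,n^{1-1/(2\xi)},\qquad J=\frac1\xi\int_0^\infty\psi_c(r)\,r^{-1-1/\xi}\,dr .
\]
If $c>d+2$, then $J>0$. If $c<d+2$, then $J<0$ for $\xi$ close to $1/4$, so that (\ref{eq:intro}) fails.
\end{corollary}

The directions of the extreme observations do not enter $J$. This explains why no model for joint extremes is needed. For $d=1$ and $1/3<\xi<1/2$, the corollary shows that the error of order $n^{1-1/(2\xi)}$, which M\"uller's approximation removes, is an underrejection in the two-sided 5\% test. Any overrejection comes from the second-order remainder.

\section{Construction of a New Test}

\subsection{A Leverage-Adjusted Critical Value}

Under the usual test, a moderate outlier lowers the rejection probability only slightly. It is therefore natural to strengthen this effect. Let $h_i=W_i\tp(\sum_jW_jW_j\tp)^{+}W_i$ be the leverage of observation $i$. The new test
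\begin{equation}\label{eq:test}
\text{rejects if}\qquad Q_n>c+\lambda H_n,\qquad H_n=\sum_{i=1}^nh_i^2 .
\end{equation}
It is nonrandomized, and invariant to permutations and to nonsingular linear transformations of the data.

\subsection{The Critical Tail Index}

Let $\Pi_c(x)$ be the probability that a $\chi^2_d$ variable with noncentrality $x$ exceeds $c$. Define
\[
\nu(\xi)=\frac{2\xi-1}{(1-\xi)^2},\qquad\nu^*=\frac{\alpha}{\varphi_{d+2}(c)},\qquad\xi^*=\frac{\sqrt{1+\nu^*}}{1+\sqrt{1+\nu^*}},
\]
so that $\nu(\xi^*)=\nu^*$.

\begin{theorem}\label{thm:new}
Fix any $\alpha\in(0,1)$, $G$ and $M$.

(a) If $1/2<\xi<\xi^*$, then for all large enough $\lambda$, the test (\ref{eq:test}) rejects with probability at most $\alpha$ for every $n\ge1$ and every $F\in\F(G,M,\xi)$.

(b) For all $\lambda$ and $B$ there is $C$ such that, under every $F\ge G$ with $\E|W|^4\le B$ and arbitrary mean, the test (\ref{eq:test}) and the usual test disagree with probability at most $C/n$.

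(c) Let $F_0\ge2G$ have mean zero, covariance $I_d$ and support in $\{|w|\le M\}$. Let $F_{n,\mu}$ have density $1+\mu w_1/\sqrt n$ relative to $F_0$, where $\mu>0$. For any $\xi\in(1/2,1)$ and any sequence of tests whose size over $\F(G,M,\xi)$ is at most $\alpha+o(1)$, the power against $F_{n,\mu}$ is at most $\alpha\exp(\mu^2/\nu(\xi))+o(1)$. If $\xi>\xi^*$ and $\mu$ is small, this bound is strictly below the limiting power $\Pi_c(\mu^2)$ of the usual test.
\end{theorem}

The threshold arises as follows. If a sample contains on average $t$ outliers, then with probability about $e^{-t}$ it contains none. Such samples have noncentrality at most about $\nu(\xi)t$, and a Pareto tail attains this bound. Their contribution to the rejection probability is $e^{-t}\Pi_c(\nu(\xi)t)$, which stays below $\alpha$ for all $t$ exactly when $\nu(\xi)\le\nu^*$.

\begin{table}[h]
\centering
\caption{Critical Tail Index at the 5\% Level}\medskip
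\begin{tabular}{lcccc}
\hline\hline
$d$&1&2&5&10\\\hline
$\nu^*$&0.436&0.668&1.169&1.764\\
$\xi^*$&0.545&0.564&0.596&0.624\\\hline
\end{tabular}
\end{table}

Table 1 lists some values. Since $\varphi_{d+2}(c)\to0$, the threshold tends to one as $d\to\infty$. In this sense, tests of many restrictions tolerate heavier tails than tests of one.

\subsection{Application to GMM}

Consider a moment condition $\E[g(\vartheta,z_j)]=0$ with i.i.d.\ clusters $\mathcal C_i$, and the hypothesis $\vartheta=\vartheta_0$. With $W_i=\sum_{j\in\mathcal C_i}g(\vartheta_0,z_j)$, the statistic $Q_n$ is a cluster-robust version of the S-statistic of Stock and Wright (2000). Theorems~\ref{thm:main} and~\ref{thm:new} apply to it directly whenever these $W_i$ satisfy their assumptions. The size bounds carry over to subvector inference by projection. Statistics that plug in estimated nuisance parameters are not covered.

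\section{Conclusion}

Slow convergence of the t-statistic does not by itself make a two-sided test invalid. For populations with finite variance and an absolutely continuous component, and for $c>d+2$, any error of larger order than $1/n$ is on the conservative side. With a leverage adjustment, exact validity under Condition~\ref{cond} costs only $O(1/n)$ in power under four moments, up to the tail index $\xi^*$.

Several questions remain. The largest admissible $\xi_0$ in Theorem~\ref{thm:main} is unknown, although Theorem~\ref{thm:new}(c) shows that it is at most $\xi^*$. The boundary cases $c=d+2$ and $\xi=\xi^*$ are not treated. Finally, use of (\ref{eq:test}) in small samples would require a numerical calibration of $\lambda$.

\appendix
\section{Appendix}

For $s\in\R^d$ and a symmetric matrix $v$, let
\[
q(s,v)=\sup_u\,(2u\tp s-u\tp vu),\qquad f_c(s,v)=\one[q(s,v)>c].
\]
The function $q$ is subadditive and nonincreasing in $v$. If $X_i=AW_i$ with $A$ nonsingular, $S=\sum X_i$ and $V=\sum X_iX_i\tp$, then $Q_n=q(S,V)$. Let $\|g\|_j$ be the largest absolute value, over $s\in\R^d$ and $v\succeq0$, of the partial derivatives of $g$ of order at most $j$. For $B\succ0$, put $\Gamma_Bg(s,v)=\E g(s+B^{1/2}Z,v+B)$.

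The letter $K$ denotes constants that do not depend on $(G,M)$, and $C$ denotes constants that may. Both can change from line to line. All bounds are uniform for $c$ in compact subsets of $(0,\infty)$.

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{lemma}\label{lem:one}
Write $\theta=r^2/(1+r^2)$. Then $|\psi_c(r)|\le K\theta^2$, and $\psi_c(r)/\theta^2\to\varphi_{d+4}(c)(c-d-2)/(2c)$ as $r\to0$. If $c>d+2$, there is $k>0$ such that $\psi_{c'}(r)\ge k\theta^2$ for all $r$ and all $c'$ near $c$.
\end{lemma}

\begin{proof}
Put $\sigma=1-\theta$ and $Y_\theta=(\sqrt\theta+\sqrt\sigma Z_1)^2+\chi^2_{d-1}$, so that $\psi_c(r)=\P(Y_0>c)-\P(Y_\theta>c)$. Let $p_\theta$ be the density of $Y_\theta+\sigma\chi_4^2$, all summands being independent. With $D=1+2\ell\sigma$,
\[
\E e^{-\ell Y_\theta}=(1+2\ell)^{-(d-1)/2}D^{-1/2}e^{-\ell\theta/D},\qquad\partial_\theta\,\E e^{-\ell Y_\theta}=-2\theta\ell^2D^{-2}\,\E e^{-\ell Y_\theta}.
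\]
Since $D^{-2}\E e^{-\ell Y_\theta}$ is the Laplace transform of $p_\theta$, uniqueness of Laplace transforms gives
\[
\psi_c(r)=-\int_0^\theta2u\,p_u'(c)\,du .
\]
Now $p_u'(c)$ is continuous on $[0,1)\times(0,\infty)$, $p_0=\varphi_{d+4}$ and $|\psi_c|\le1$. All claims therefore follow once we show that $p_\theta'(y)<0$ for $y>d+2$.

Let $p$ be the density of $(\sqrt\theta+\sqrt\sigma Z_1)^2+\sigma\chi^2_4$. It is proportional to $a^{3/2}e^{-a/(2\sigma)}m(\sqrt{\theta a}/\sigma)$, where $m$ is the moment generating function of one coordinate of a uniform point on the unit sphere of $\R^5$. From $m''+4m'/x=m$, the ratio $L=m'/m$ solves $L'=1-4L/x-L^2$, with $L(x)\sim x/5$ at zero. The function $U(x)=x/(x+2)$ exceeds $L$ near zero, and $U'>0>1-4U/x-U^2$. Hence the two never cross, and $L\le U$. For $a\ge\theta$ we have $\sqrt{\theta a}+2\sigma\ge1+\sigma$, so
\[
\frac{p'(a)}{p(a)}\le\frac3{2a}-\frac1{2\sigma}+\frac{\theta}{2\sigma(1+\sigma)}\le\frac3{2a}-\frac12-\frac\theta4 .
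\]
This is negative for $a>3$, which settles $d=1$. For $d\ge2$, write
\[
p_\theta(y)=\int_0^\theta p(a)\varphi_{d-1}(y-a)\,da+\int_0^1(y-\theta)\,p\big(\theta+(y-\theta)u\big)\,\varphi_{d-1}\big((y-\theta)(1-u)\big)\,du .
\]
The first integrand decreases in $y$, because $y-a$ is beyond the mode of $\varphi_{d-1}$. With $a=\theta+(y-\theta)u$, the logarithmic derivative in $y$ of the second integrand, multiplied by $y-\theta$, is
\[
1+(a-\theta)\frac{p'(a)}{p(a)}+\frac{d-3}2-\frac{y-a}2\le\frac{d+2-y}{2}-\frac\theta2\Big(\frac3a+\frac{a-\theta}2-1\Big)<0,
\]
since $3/a+a/2\ge\sqrt6$.
\end{proof}

The next bound does not deteriorate when $v$ is large. This is what permits arbitrary outliers.

\begin{lemma}\label{lem:geom}
Let $g(s,v)=\iint f_c(s+z,v+y)\,p(z,y)\,dz\,\mathsf m(dy)$, where $p$ is smooth in $z$ and the measure $\mathsf m$ is carried by $\{y\succeq aI\}$, $0<a\le1$. Then
\[
\|g\|_j\le Ka^{-j}\max_{i\le j}\iint|\nabla_z^ip|\,dz\,\mathsf m(dy).
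\]
In particular, $\|\Gamma_Bf_c\|_j$ is bounded uniformly over $B\succeq aI$.
\end{lemma}

\begin{proof}
It suffices to treat a fixed $y$, and $1-f_c$ in place of $f_c$. Let $B=v+y$ and $\mathcal E(B)=\{z:z\tp B^{-1}z\le c\}$. For small symmetric $e$, define $M_e=(I+eB^{-1})^{1/2}$ by its power series. Then $M_eBM_e\tp=B+e$, so
\[
\int_{\mathcal E(B+e)}p(z-s,y)\,dz=\det M_e\int_{\mathcal E(B)}p(M_ez-s,y)\,dz .
\]
On $\mathcal E(B)$ we have $|B^{-1}z|\le\sqrt{c/a}$. Hence the derivatives of order $l\ge1$ of $M_ez$ and of $\det M_e$ at $e=0$ are at most $Ka^{-l}$. Now differentiate under the integral.
\end{proof}

For a random vector $X_i$ with mean $m_i$, let $\Sigma_i=\E[X_iX_i\tp/(1+|X_i|^2)]$ and $\gamma_i=\E[|X_i|\theta(X_i)]+|m_i|^2$. Define
\[
P_ig(s,v)=\E g(s+X_i,v+X_iX_i\tp),\qquad N_ig(s,v)=\E g(s+m_i+\Sigma_i^{1/2}Z,v+\Sigma_i),
\]
and $\Delta_i=P_i-N_i$. The $P_i$ and $N_i$ commute with each other and with differentiation, and they do not increase any norm $\|\cdot\|_j$. The following is Lindeberg's replacement method, carried to second order as in Bergstr\"om (1951).

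\begin{lemma}\label{lem:swap}
We have $\|\Delta_ig\|_j\le K\gamma_i\|g\|_{j+4}$. Let $\gamma=\sum_i\gamma_i$. Suppose $\|Rg\|_8\le\bar K$ for every product $R$ that contains either $P_l$ or $N_l$ for all but at most two indices $l$. Then
\[
\Big\|\Big(\prod P_i-\prod N_i\Big)g\Big\|_1\le K\bar K\gamma,\qquad\Big\|\Big(\prod P_i-\prod N_i-\sum_i\Delta_i\prod_{l\ne i}N_l\Big)g\Big\|_0\le K\bar K\gamma^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal D=\frac12\nabla_s^2+\nabla_v$. By Taylor's theorem for $|x|\le1$, and trivially for $|x|>1$,
\[
\Big|g(s+x,v+xx\tp)-g-x\tp\nabla_sg-\frac{x\tp(\mathcal Dg)x}{1+|x|^2}\Big|\le K|x|\theta(x)\|g\|_3 .
\]
So $P_ig$ is within $K\gamma_i\|g\|_3$ of $g+\mathcal Lg$, where $\mathcal L=m_i\tp\nabla_s+\operatorname{tr}(\Sigma_i\mathcal D)$. The operator $N_i$ is the time-one map of the semigroup generated by $\mathcal L$. So $N_ig$ is within $K(|m_i|^2+\|\Sigma_i\|^2)\|g\|_4$ of $g+\mathcal Lg$. Also $\|\Sigma_i\|^2\le\E[\theta(X_i)^2]\le\gamma_i$. Applying this to the derivatives of $g$ proves the first claim. The other two follow from
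\[
\prod P_i-\prod N_i=\sum_i\Delta_i\prod_{l<i}P_l\prod_{l>i}N_l=\sum_i\Delta_i\prod_{l\ne i}N_l+\sum_{j<i}\Delta_i\Delta_j\prod_{l<j}P_l\prod_{l>j,\,l\ne i}N_l .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Apply Lemma~\ref{lem:swap} to $g=\Gamma_If_c$ at $(0,0)$. By Lemma~\ref{lem:geom}, $\bar K$ depends only on $(c,d)$. The probability in the theorem is $\prod P_ig(0,0)$, and $\prod N_ig(0,0)=\alpha$. With $B_i=I+\sum_{l\ne i}\Sigma_l$,
\[
\Delta_i\prod_{l\ne i}N_l\,g(0,0)=-\E\,\psi_c(|B_i^{-1/2}X_i|).
\]
Let $\delta=\sum_i\E[\theta(X_i)^2]$. For $\eta\le1$ we have $B_i\preceq2I$, so by Lemma~\ref{lem:one} these terms sum to at most $-k\delta/4$. By the Cauchy--Schwarz inequality, $\gamma^2\le\eta\delta$. The probability is thus at most $\alpha-(k/4-K\eta)\delta$, and it remains to take $\eta$ small.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

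There is now no Gaussian summand, and the smoothness has to come from the sample itself. Let $X^\circ$ be an independent copy of $X$, and let $r_n=n^{-1/2}\log n$. For $t\in\R^d$ and symmetric $U$, put $h(x)=t\tp x+x\tp Ux$ and
\[
D(t,U)=n\,\E\big[\{1-\cos(h(X)-h(X^\circ))\}\,\one[|X|\vee|X^\circ|\le1]\big].
\]
Given $\kappa,\beta\in(0,1)$, call $X$ \emph{regular} (at sample size $n$) if
\begin{itemize}
\item[(R1)] $n\E[|X|^2\wedge1]\le1/\kappa$;
\item[(R2)] $n\E\big[(X-X^\circ)(X-X^\circ)\tp\one[|X|\vee|X^\circ|\le r]\big]\succeq\kappa r^{2\beta}I$ for $r_n\le r\le1$;
\item[(R3)] $D(t,U)\ge\min(r_n^{2\beta}|t|^2,\sqrt n)$ for all $(t,U)$.
\end{itemize}
Until Lemma~\ref{lem:norm}, $K$ may depend on $(\kappa,\beta)$, and $n$ is large in terms of $(\kappa,\beta,c,d)$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose mean is $\succeq xI$. Its smallest eigenvalue is below $x/2$ with probability at most $de^{-x/(8R)}$. By (R2), $n\E[XX\tp\one[|X|\le r]]\succeq\kappa r^{2\beta}I/2$. So if $V$ is formed from at least $n/6$ copies of $X$, or of $X$ conditioned on $|X|\le1$, then
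\begin{equation}\label{eq:chernoff}
\P\big(\lambda_{\min}(V)<\kappa r^{2\beta}/24\big)\le d\exp(-\kappa r^{2\beta-2}/96),\qquad r_n\le r\le1 .
\end{equation}
Taking $r=r_n$ shows that $V\succeq I/n$ except with probability $o(1/n)$.

Fix a $C^\infty$ probability density $\chi$ supported in $\{(z,y):|z|\le1,\ 0\preceq y\preceq I\}$. Let $f_c^\tau(\cdot)=\int f_c(\cdot+\tau\zeta)\chi(\zeta)\,d\zeta$, and write $\tilde f_c$ for $f_c^\tau$ with $\tau=n^{-3}$. If $v\succeq I/n$, this perturbation changes $\sqrt q$ by at most $n^{-2}(1+\sqrt q)$. Hence
\begin{equation}\label{eq:sandwich}
\tilde f_{c+1/n}\le f_c\le\tilde f_{c-1/n}\qquad\text{on }\{v\succeq I/n\}.
\end{equation}
Let $P$, $N$ and $\Delta$ be the operators associated with $X$.

\begin{lemma}\label{lem:smooth}
If $X$ is regular and $n/5\le m\le n$, then $\|P^m\tilde f_c\|_8\le K$.
\end{lemma}

\begin{proof}
\emph{Step 1.} For $0<\rho\le1$ and $|t|,\|U\|\le1/\rho$, we claim that
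\begin{equation}\label{eq:D}
D(t,U)\ge\min(\kappa\rho^{2\beta}|t|^2/20,\sqrt n)-1/\kappa .
\end{equation}
For $\rho<r_n$ this follows from (R3). Otherwise restrict to $|X|\vee|X^\circ|\le\rho$. There $|h(X)-h(X^\circ)|\le4$ and $|X\tp UX|\le|X|$. Use $1-\cos x\ge x^2/10$ on $[-4,4]$ and $(x+y)^2\ge x^2/2-y^2$, followed by (R2) and (R1).

\emph{Step 2.} Choose $\omega\in(0,1/10)$ with $\beta_1=\beta(1+\omega)+2\omega<1$, and let $d_1=d+d(d+1)/2$. We claim that for every $j$,
\begin{equation}\label{eq:crude}
\|P^mf_c^\tau\|_j\le K_j\,\tau^{-3d_1-\beta_1j},\qquad n^{-3}\le\tau\le1,
\end{equation}
and that the same holds if $\chi$ is multiplied by a fixed monomial.

Trivially $\|f_c^\tau\|_j\le K_j\tau^{-j}$. So we may discard any event whose probability is $O(\tau^L)$ for every $L$; call such an event negligible. Condition on the indices and values of the observations with $|X_i|>1$, which only shift $(s,v)$. By (R1), at least $n/6$ observations remain, outside a negligible event. Let $(S,V)$ be their sums. The characteristic function of $(S,V)$ is at most $e^{-D(t,U)/12}$ in modulus.

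Let $p(z,y)$ be the convolution of the law of $(S,V)$ with the kernel at scale $\tau$, and put $\rho=\tau^{1+\omega}$. Fourier inversion gives
\begin{equation}\label{eq:sup}
\sup|\nabla_z^ip|\le K_i\,\rho^{-d_1-\beta i}.
\end{equation}
Indeed, the set $\{|t|,\|U\|\le1/\rho\}$ has volume $K\rho^{-d_1}$, and on it $|t|^ie^{-D(t,U)/12}\le K_i\rho^{-\beta i}$ by (\ref{eq:D}). Its complement contributes $O(1)$, because the Fourier transform of the kernel decays faster than any power and $\tau/\rho=\tau^{-\omega}$.

Two further events are negligible. One is that $(S,V)$ is farther than $1/\tau$ from its mean, by Bernstein's inequality and (R1). The other is $\lambda_{\min}(V)<a:=\kappa\tau^{2\omega}/24$, by (\ref{eq:chernoff}) with $r=\tau^\omega\ge r_n$. Removing these events from the law of $(S,V)$ preserves (\ref{eq:sup}). Afterwards $p$ is supported in a subset of $\{y\succeq aI\}$ of volume $K\tau^{-d_1}$. Lemma~\ref{lem:geom} now gives the bound $K_ja^{-j}\tau^{-d_1}\rho^{-d_1-\beta j}$, which implies (\ref{eq:crude}).

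\emph{Step 3.} Let $\Phi(\tau)=P^mf_c^\tau$. Its $l$th derivative in $\tau$ is a sum of $l$th order derivatives in $(s,v)$ of functions of the same form, with $\chi$ multiplied by monomials of degree $l$. By (\ref{eq:crude}), $\|\Phi^{(l)}(\tau)\|_8\le K_l\tau^{-3d_1-8-\beta_1l}$. Choose $L$ with $(1-\beta_1)L>3d_1+8$. Taylor's formula at $\tau=1$ yields
\[
\|\Phi(n^{-3})\|_8\le\sum_{l<L}\|\Phi^{(l)}(1)\|_8+\int_{n^{-3}}^1\tau^{L-1}\|\Phi^{(L)}(\tau)\|_8\,d\tau\le K.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exp}
Let $X$ be regular and integrable. Put $b=n\E[X]$, $\Sigma=n\E[XX\tp/(1+|X|^2)]$, $\Sigma_-=(1-1/n)\Sigma$ and $\gamma=n\E[|X|\theta(X)]+|b|^2/n$.

(a) For the sums $(S,V)$ of $n$ independent copies,
\[
\big|\E\tilde f_c(S,V)-\Pi_c(b\tp\Sigma^{-1}b)+n\E\,\psi_c(|\Sigma_-^{-1/2}X|)\big|\le K\big(\gamma^2+|b|\gamma+(1+|b|^2)/n\big).
\]

(b) For $m=\lfloor n/2\rfloor$, $\|P^m\tilde f_c-N^mf_c\|_1\le K(\gamma+1/n)$.
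\end{lemma}

\begin{proof}
By (R2), $\Sigma\succeq\kappa I/4$. Apply Lemma~\ref{lem:swap} to $\tilde f_c$, with $n$ or $m$ summands. Each product $R$ has at least $n/5$ factors $P$ or at least $n/5$ factors $N$. So $\bar K\le K$, by Lemma~\ref{lem:smooth} or Lemma~\ref{lem:geom}. Lemma~\ref{lem:geom} also gives $\|N^l(\tilde f_c-f_c)\|_4\le Kn^{-3}$ for $l\ge n/5$. This proves (b), and shows that $\E\tilde f_c(S,V)$ is within $K(\gamma^2+1/n)$ of
\[
N^nf_c(0,0)+n\Delta N^{n-1}f_c(0,0).
\]
The first term equals $\Pi_c(b\tp\Sigma^{-1}b)$. The function $N^{n-1}f_c$ is a translate of $\Gamma_{\Sigma_-}f_c$ by at most $|b|$. Replacing it by $\Gamma_{\Sigma_-}f_c$ thus changes the second term by at most $K|b|\gamma$. Finally,
\[
\Delta\Gamma_{\Sigma_-}f_c(0,0)=\Pi_c(0)-\E\,\psi_c(|\Sigma_-^{-1/2}X|)-\Pi_c(b\tp\Sigma^{-1}b/n^2),
\]
and $\Pi_c$ is Lipschitz.
\end{proof}

We next record two properties of $G$. For all scalars $y$, vectors $x$ and $(t,U)$,
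\begin{gather}
\int(y-x\tp w)^2\,dG(w)\ge(y^2+|x|^2)/C,\label{eq:G1}\\
\iint\{1-\cos(h(w)-h(w^\circ))\}\,dG(w)\,dG(w^\circ)\ge\min(1,|t|^2+\|U\|^2)/C.\label{eq:G2}
\end{gather}
Level sets of nonconstant polynomials are $G$-null. This gives (\ref{eq:G1}). It also gives (\ref{eq:G2}) on compact sets, using a Taylor expansion near the origin. The map $(w_1,\ldots,w_{d+1})\mapsto(\sum w_i,\sum w_iw_i\tp)$ has a surjective differential whenever the $w_i$ are affinely independent. So the image of $G^{d+1}$ has a density, and the Riemann--Lebesgue lemma gives (\ref{eq:G2}) at infinity.

\begin{lemma}\label{lem:norm}
For $n\ge n_0(G,M,\xi)$ and $F\in\F(G,M,\xi)$, a solution $A\succ0$ of (\ref{eq:norm}) exists. For any solution, $X=AW$ satisfies

(a) $\|A\|\le C/\sqrt n$ and $n\E[|X|\one[|X|>1]]\le K$;

(b) $\gamma_n:=n\E[|X|\theta(X)]\le K\sqrt{\eps\delta_n}+C/\sqrt n$;

(c) $X$ is regular with $\kappa=1/(8d)$ and $\beta=\xi$.

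\noindent Here $K$ depends only on $d$ and on an upper bound for $\xi$ below one.
\end{lemma}

\begin{proof}
Consider $n\E\log(1+W\tp BW)-\log\det B$ on $\{B\succ0\}$. Because $F\ge G$, the first term is at least $n(C^{-1}\log\|B\|-C)$, and it is nonnegative. So for large $n$ the function tends to infinity as $\|B\|\to\infty$ or $\lambda_{\min}(B)\to0$. The first order condition at a minimizer is (\ref{eq:norm}) with $A=B^{1/2}$. Taking traces in (\ref{eq:norm}) gives $n\E[|X|^2\wedge1]\le2d$ and $\delta_n\le d$. Together with $F\ge G$, the first of these implies $\|A\|\le C/\sqrt n$.

Let $T(r)=n\P(|X|>r)$. Then $r^2T(r)\le2d$ for $r\le1$, and
\[
T(1)\le4\delta_n,\qquad\int_0^1r^3T(r)\,dr\le\delta_n .
\]
For a unit vector $u$, let $L_u(r)=n\E[(u\tp X)^2\wedge r^2]$. By (\ref{eq:norm}), $L_u(1)\ge1$. Also $L_u(r)\le2d+r^2T(1)$. Since $L_u'(r)=2rn\P(|u\tp X|>r)$ almost everywhere, (\ref{eq:cond}) says that
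\begin{equation}\label{eq:mono}
r^{-2\eps}L_u(r)\quad\text{is nonincreasing for }r\ge M|Au| .
\end{equation}
Applying (\ref{eq:cond}) to each coordinate of $X$ gives $r^2T(r)\le d^2\eps\max_uL_u(r)$ for $r\ge r_*:=\sqrt dM\|A\|$.

(b) We have $\gamma_n\le\int_0^13r^2T(r)\,dr+\int_1^\infty T(r)\,dr$. Let $x=\sqrt{\delta_n/\eps}$. Splitting the first integral at $r_*$ and at $x$ bounds it by $6dr_*+K\eps x+3\delta_n/x$. For the second, let $y=\max(1,1/x)$. Then $L_u(y)\le K$, so by (\ref{eq:mono}), $T(r)\le K\eps r^{-2}(r/y)^{2\eps}$ for $r\ge y$. Hence $\int_1^\infty T\le4\delta_n(y-1)+K\eps/y\le K\sqrt{\eps\delta_n}$. This proves (b) and the rest of (a).

(c) Property (R1) has been shown. Let $a=|Au|$. By (\ref{eq:mono}),
\begin{equation}\label{eq:a}
n(Ma)^2\ge L_u(Ma)\ge(Ma)^{2\eps},
\end{equation}
so $Ma\ge n^{-\xi}$. For large $n$, $|Aw|\le r_n$ on the support of $G$. Thus (\ref{eq:G2}) gives $D(t,U)\ge\min(n,n^{1-2\xi}|t|^2)/C$. This implies (R3), because $r_n^{2\xi}=o(n^{1-2\xi})$.

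For (R2), let $s_u^2(r)$ be its left side evaluated in direction $u$, and let $\sigma_u^2(r)=n\E[(u\tp X)^2\one[|X|\le r]]$. Restricting $X^\circ$ to the component $G$, (\ref{eq:G1}) gives
\begin{equation}\label{eq:sym}
s_u^2(r)\ge(\sigma_u^2(r)+na^2)/C,\qquad r\ge r_n .
\end{equation}
Put $y=(r^2/(4d))^\xi$, so that $y^{2\eps}\ge r^{4\xi-2}/(4d)$. If $y\ge Ma$, then by (\ref{eq:mono}),
\[
\sigma_u^2(r)\ge L_u(y)-y^2T(r)\ge y^{2\eps}-2dy^2/r^2=y^{2\eps}/2 .
\]
If $y<Ma$, then $na^2\ge y^{2\eps}/M^2$ by (\ref{eq:a}). In both cases $s_u^2(r)\ge r^{4\xi-2}/C$. For $r\le n^{-1/4}$ and large $n$, this exceeds $r^{2\xi}$.

For $r>n^{-1/4}$ we need a constant free of $G$. Here the case $y\ge Ma$ applies, and $\P(|X|\le r)\to1$ uniformly. From $\E[X]=0$ and (a),
\[
n\big|\E[X\one[|X|\le r]]\big|^2=n\big|\E[X\one[|X|>r]]\big|^2\le K/(nr^2)\le Kn^{-1/2}=o(r^{4\xi-2}).
\]
So $s_u^2(r)=(2-o(1))\sigma_u^2(r)\ge r^{2\xi}/(8d)$ for large $n$.
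\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\xi\le2/3$. Since $\F(G,M,\xi)\subset\F(G,M,2/3)$, the vector $X$ is regular with $\kappa=1/(8d)$ and $\beta=2/3$. Apply (\ref{eq:sandwich}), Lemma~\ref{lem:exp}(a) with $b=0$ and $\Sigma=I$, and Lemma~\ref{lem:norm}(b). For any $c>0$, and with $\bar X=|X|/\sqrt{1-1/n}$, this gives
\begin{equation}\label{eq:key}
\begin{split}
\P(Q_n>c_n)&\le\alpha-n\E\,\psi_{c_n-1/n}(\bar X)+K\eps\delta_n+C/n,\\
\P(Q_n>c_n)&\ge\alpha-n\E\,\psi_{c_n+1/n}(\bar X)-K\eps\delta_n-C/n,
\end{split}
\end{equation}
where $K$ depends only on $(c,d)$. If $c>d+2$, both terms $n\E\psi$ lie between $k\delta_n$ and $K\delta_n$ by Lemma~\ref{lem:one}. Choosing $\xi_0$ so close to $1/2$ that $K\eps\le k/2$ proves the displayed bounds.

Suppose finally that $n\delta_n\le B$ along a subsequence. Let $Y=\sqrt nX$ and $R^2=4B$. On $\{|Y|>R\}$ we have $\theta(X)\ge R^2/(2n)$ for large $n$, so $n\E[\theta(X)\one[|Y|>R]]\le1/2$. Then (\ref{eq:norm}) gives $\E[(u\tp Y)^2\wedge R^2]\ge1/2$ for all unit $u$. Hence any limit point $A_\infty$ of the bounded subsequence $\sqrt nA$ is nonsingular. By Fatou's lemma $\E|A_\infty W|^4\le B$, so $\E|W|^4<\infty$.
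\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The variance is finite, so (\ref{eq:key}) holds for arbitrarily small $\eps$, with $C$ depending on $\eps$. Since $A\to0$, (\ref{eq:norm}) and dominated convergence give $\sqrt nA\to I$. Therefore $\delta_n=O(n^{1-1/(2\xi)})$, and the remainders in (\ref{eq:key}) can be made an arbitrarily small multiple of $n^{1-1/(2\xi)}$.

For each $r>0$, $n^{1/(2\xi)}\P(\bar X>r)\to(r/\sigma)^{-1/\xi}$. The function $\psi$ is bounded and jointly continuous in $(c,r)$. By Lemma~\ref{lem:one}, the event $\{\bar X\le r\}$ contributes $O(r^{4-1/\xi})$ to $n^{1/(2\xi)}\E\psi$. So $n^{1/(2\xi)}\E\,\psi_{c_n\pm1/n}(\bar X)\to\sigma^{1/\xi}J$. If $c>d+2$, then $\psi_c>0$. If $c<d+2$, then $\psi_c(r)/r^4$ has a negative limit at zero, so $J\to-\infty$ as $\xi\downarrow1/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:new}}

\begin{lemma}\label{lem:power}
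$\Pi_c(x)\le\alpha e^{x/\nu^*}$ for all $x\ge0$, and $\Pi_c'(0)=\alpha/\nu^*$.
\end{lemma}

\begin{proof}
Let $a_j=\P(\chi^2_{d+2j}>c)$, so that $\Pi_c(x)=\sum_ja_je^{-x/2}(x/2)^j/j!$. With $l=d+2j$,
\[
\frac{a_{j+1}}{a_j}-1=\frac{2\varphi_{l+2}(c)}{a_j}=\frac{2c}{l}\Big(\int_0^\infty(1+y/c)^{l/2-1}e^{-y/2}\,dy\Big)^{-1}.
\]
This decreases in $j$ and equals $2/\nu^*$ at $j=0$. So $a_j\le\alpha(1+2/\nu^*)^j$, with equality for $j\le1$.
\end{proof}

\begin{proof}[Proof of part (a)]
Fix $\nu_1\in(\nu(\xi),\nu^*)$, and put $\zeta=1-\nu_1/\nu^*$ and $t_0=\log(2/\alpha)$. By convexity we can choose $\omega\in(0,\alpha/2)$ so small that
\begin{equation}\label{eq:omega}
\alpha e^{-\zeta t}+2\omega t\le\alpha\qquad\text{for }0\le t\le t_0 .
\end{equation}
We will then choose $R$, $\lambda_1$ and $\lambda$, in this order. The constants $C$ depend on $(G,M,\xi,c,d)$, but not on these choices or on $F$. Let $X=AW$ as in Lemma~\ref{lem:norm}.

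\emph{Step 1: small samples.} For sums over $n$ or $n-1$ observations, $\E|S|$ and $\E\|V\|^{1/2}$ are bounded by (R1) and Lemma~\ref{lem:norm}(a). By (\ref{eq:chernoff}), $\|V^{-1}\|$ is bounded in probability. So there is $R\ge1$ such that, for all large $n$,
\begin{equation}\label{eq:tight}
\P\big(q(S,V)>R\ \text{ or }\ \|V\|>R\big)\le\omega .
\end{equation}
Since $Q_n\le n$, we may enlarge $R$ so that $\P(Q_n>R)\le\omega$ for all $n$. If $Q_n>0$, then $\sum h_i\ge1$, and so $H_n\ge1/n$. The test therefore has level $\omega$ when $n\le\lambda/R$.

From now on let $n>\lambda/R$, and put
\[
\rho=\big((R+1)^3/\lambda\big)^{1/4}\ge n^{-1/4},\qquad t=n\P(|X|>\rho).
\]
Taking $\lambda$ large makes $n$ large and $\rho$ small. Call $X_i$ an outlier if $|X_i|>\rho$.

\emph{Step 2: samples with an outlier.} Suppose $X_i$ is an outlier, and the sums $(S_{-i},V_{-i})$ without it satisfy $q(S_{-i},V_{-i})\le R$ and $\|V_{-i}\|\le R$. Then $Q_n\le R+1$ by subadditivity. Also $h_i\ge|X_i|^2/\|V\|\ge\rho^2/(R+1)$, so $\lambda H_n\ge R+1$, and the test accepts. The same is true if the full sums satisfy the two bounds. By (\ref{eq:tight}), used once with a union bound over $i$ and once directly,
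\begin{equation}\label{eq:big}
\P(\text{reject, and there is an outlier})\le\omega\min(t,1).
\end{equation}
There is no outlier with probability at most $e^{-t}$. If $t>t_0$, the rejection probability is thus at most $\alpha/2+\omega\le\alpha$. Assume from now on that $t\le t_0$.

\emph{Step 3: the bias in the remaining samples.} Let $\tilde\P$ and $\tilde\E$ refer to sampling from the law of $X$ given $|X|\le\rho$. Define $b$, $\Sigma$, $\gamma$, $P$ and $N$ from this law. For a small constant $y$, (\ref{eq:mono}) gives
\[
\sigma_u^2:=\sigma_u^2(\rho)\ge y^{2\eps}-t_0y^2\ge1/C .
\]
It follows that the conditional law is regular with $\beta=\xi$ and $\kappa=1/C$. Indeed, (R1) is clear, the proof of (R3) used only the component $G$, (R2) is inherited for $r\le\rho$, and (R2) follows from (\ref{eq:sym}) for $r>\rho$.

We claim that for large $\lambda$,
\begin{equation}\label{eq:bias}
b\tp\Sigma^{-1}b\le\nu_1t .
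\end{equation}
This is trivial if $t=0$. Otherwise fix a unit vector $u$, and let
\[
\bar T(r)=n\P(|u\tp X|>r,\ |X|>\rho)\le t,\qquad\Lambda(r)=\sigma_u^2+\int_0^r2x\bar T(x)\,dx\ge L_u(r).
\]
Define $y_*$ by $(1-\eps)ty_*^2=\eps\sigma_u^2$. Then $y_*\ge1/C\ge M\|A\|$, and $\Lambda(y_*)\le\sigma_u^2+ty_*^2=ty_*^2/\eps$. For $r\ge y_*$, (\ref{eq:cond}) gives $r^2\bar T(r)\le\eps\Lambda(r)$. Hence $\Lambda(r)\le\Lambda(y_*)(r/y_*)^{2\eps}$ and $\bar T(r)\le t(r/y_*)^{-1/\xi}$. Therefore
\[
\big(n\E[u\tp X\one[|X|>\rho]]\big)^2\le\Big(\int_0^\infty\bar T\Big)^2\le\frac{t^2y_*^2}{(1-\xi)^2}=\nu(\xi)\,t\,\sigma_u^2 .
\]
Since $\E[X]=0$, the left side equals $(1-t/n)^2(u\tp b)^2$. Also $\sigma_u^2\le(1+\rho^2)u\tp\Sigma u$. As $u$ is arbitrary, (\ref{eq:bias}) follows.

Let $m_4=n\tilde\E|X|^4$ and $\tilde f=\tilde f_{c-1/n}$. Then $1/(Cn)\le m_4\le C\rho^2$, $|b|^2\le Ct$ and $\gamma\le C\sqrt{m_4}$. Lemmas~\ref{lem:exp}(a), \ref{lem:one} and~\ref{lem:power} yield
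\begin{equation}\label{eq:unpen}
\tilde\E\tilde f(S,V)\le\alpha e^{(1-\zeta)t}+C\big(m_4+\sqrt{tm_4}\big).
\end{equation}

\emph{Step 4: the effect of the adjustment.} Let $m=\lfloor n/2\rfloor$. Let $(S_2,V_2)$ be the sums over $i>m$, and let $J=\sum_{i>m}|X_i|^4$. By Chebyshev's inequality, $I/C\preceq V\preceq CI$ except with $\tilde\P$-probability $Cm_4$. On this event $H_n\ge J/C$. Rejection means $q(S,(1+\lambda H_n/c)V)>c$. For $\lambda\ge C\lambda_1$ it therefore implies $f_c(S,V+\lambda_1JI)=1$. With $g=P^m\tilde f$, (\ref{eq:sandwich}) gives
\[
\tilde\P(\text{reject})\le\tilde\E\,g(S_2,V_2+\lambda_1JI)+Cm_4 .
\]

The function $g$ is nonincreasing in $v$. Let $\mathcal G=\{|S_2|+\|V_2\|\le C_1,\ \lambda_1J\le1\}$. By Markov's inequality, $\tilde\P(\mathcal G\mid X_i)\ge1/2$ for each $i>m$, if $C_1$ is a large constant and $\lambda_1(\rho^4+m_4)\le1/4$. The latter holds for large $\lambda$. So $\tilde\E[J\one_{\mathcal G}]\ge m_4/4$.

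The derivative of $N^mf_{c-1/n}(s,v+xI)$ in $x$ is strictly negative, because $1-N^mf_{c-1/n}$ is the Gaussian measure of an ellipsoid whose axes all grow at a positive rate. This derivative is continuous in $(s,v,x,b,\Sigma)$ and in the critical value. By compactness it is at most $-1/C$ for $|s|+\|v\|\le C_1$ and $0\le x\le1$. By Lemma~\ref{lem:exp}(b), the same is true of $g$ for large $\lambda$. Consequently
\[
\tilde\E\,g(S_2,V_2+\lambda_1JI)\le\tilde\E\tilde f(S,V)-\lambda_1m_4/C .
\]
Combine this with (\ref{eq:unpen}) and $C\sqrt{tm_4}\le\omega t+C^2m_4/\omega$. For $\lambda_1$ large enough, the terms in $m_4$ have a negative sum, so $\tilde\P(\text{reject})\le\alpha e^{(1-\zeta)t}+\omega t$. With (\ref{eq:big}) and (\ref{eq:omega}),
\[
\P(\text{reject})\le e^{-t}\big(\alpha e^{(1-\zeta)t}+\omega t\big)+\omega t\le\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Constants may now depend on $\lambda$ and $B$, and we may take $n$ large. By (\ref{eq:G1}) and (\ref{eq:G2}), $X=W/\sqrt n$ is regular with $\beta=1/2$ and $\kappa=1/C$. By Chebyshev's inequality, $I/C\preceq V\preceq CI$ except with probability $C/n$. On this event $H_n\le C(J_1+J_2)$, where $J_1$ and $J_2$ are the sums of $|X_i|^4$ over the two halves of the sample.

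Let $c'=\min(c,c_n)$. If the tests disagree, then $c'<Q_n\le c'+C(J_j+1/n)$ for $j=1$ or $j=2$. With $x_j=C'(J_j+1/n)$ and $C'$ large, this gives $q(S,V+x_jI)\le Q_n/(1+x_j/\|V\|)\le c'-2/n$. By (\ref{eq:sandwich}), the nonnegative variable
\[
\tilde f_{c'-1/n}(S,V)-\tilde f_{c'-1/n}(S,V+x_jI)
\]
then equals one. Condition on half $j$ and apply Lemma~\ref{lem:smooth} to the other half. This bounds the expectation of the variable by $C\E[x_j]\le C/n$.
\end{proof}

\begin{proof}[Proof of part (c)]
Fix $t>\mu^2/\nu(\xi)$ and let $\pi=t/n$. Let $Y$ be Pareto, with $\P(Y>x)=(x/y)^{-1/\xi}$ for $x\ge y$, where $\pi y/(1-\xi)=(1-\pi)\mu/\sqrt n$. Let $F_n$ be the mixture that draws from $F_{n,\mu}$ with probability $1-\pi$, and equals $(-Y,0,\ldots,0)\tp$ otherwise. Then $F_n$ has mean zero, and $F_n\ge G$ for large $n$.

Direct integration gives $x^2\P(Y>x)\le\eps\E[Y^2\wedge x^2]+(1-\eps)y^2$ for all $x>0$. So under $F_n$, for unit $u$ and $x\ge M$,
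\[
x^2\P(|u\tp W|>x)\le\eps\pi\E[(u_1Y)^2\wedge x^2]+(1-\eps)\pi y^2 .
\]
The last term converges to $\eps\mu^2/(\nu(\xi)t)<\eps$. The component $F_{n,\mu}$ contributes $1+o(1)$ to $\E[(u\tp W)^2\wedge x^2]$, uniformly in $u$ and $x\ge M$. Hence $F_n\in\F(G,M,\xi)$ for large $n$.

With probability $(1-\pi)^n\to e^{-t}$, a sample from $F_n$ is drawn entirely from $F_{n,\mu}$. The power against $F_{n,\mu}$ is therefore at most $\alpha e^t+o(1)$. Now let $t\downarrow\mu^2/\nu(\xi)$. The usual test has limiting power $\Pi_c(\mu^2)$ by the central limit theorem. By Lemma~\ref{lem:power}, its slope in $\mu^2$ at zero is $\alpha/\nu^*$, which exceeds $\alpha/\nu(\xi)$ when $\xi>\xi^*$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R., and L. J. Savage (1956): ``The Nonexistence of Certain Statistical Procedures in Nonparametric Problems,'' \emph{Annals of Mathematical Statistics}, 27, 1115--1122.

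Bakirov, N. K., and G. J. Sz\'ekely (2005): ``Student's t-Test for Gaussian Scale Mixtures,'' \emph{Zapiski Nauchnykh Seminarov POMI}, 328, 5--19.

Benjamini, Y. (1983): ``Is the t Test Really Conservative When the Parent Distribution Is Long-Tailed?'' \emph{Journal of the American Statistical Association}, 78, 645--654.

Bentkus, V., and F. G\"otze (1996): ``The Berry--Esseen Bound for Student's Statistic,'' \emph{Annals of Probability}, 24, 491--503.

Bergstr\"om, H. (1951): ``On Asymptotic Expansions of Probability Functions,'' \emph{Skandinavisk Aktuarietidskrift}, 34, 1--34.

Bobkov, S. G., F. G\"otze, and C. Houdr\'e (2001): ``On Gaussian and Bernoulli Covariance Representations,'' \emph{Bernoulli}, 7, 439--451.

Derumigny, A., L. Girard, and Y. Guyonvarch (2025): ``Can We Have It All? Non-Asymptotically Valid and Asymptotically Exact Confidence Intervals for Expectations and Linear Regressions,'' arXiv:2507.16776.

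Efron, B. (1969): ``Student's t-Test under Symmetry Conditions,'' \emph{Journal of the American Statistical Association}, 64, 1278--1302.

Gin\'e, E., F. G\"otze, and D. M. Mason (1997): ``When Is the Student t-Statistic Asymptotically Standard Normal?'' \emph{Annals of Probability}, 25, 1514--1531.

Hall, P. (1988): ``Theoretical Comparison of Bootstrap Confidence Intervals,'' \emph{Annals of Statistics}, 16, 927--953.

Hall, P., and Q. Wang (2004): ``Exact Convergence Rate and Leading Term in Central Limit Theorem for Student's t Statistic,'' \emph{Annals of Probability}, 32, 1419--1437.

Hammouda, I., S. Minsker, and M. Ndaoud (2026): ``Sub-Gaussian Confidence Intervals for Heavy-Tailed Data: Characterizing the Limits of Inference,'' arXiv:2610.15799.

Logan, B. F., C. L. Mallows, S. O. Rice, and L. A. Shepp (1973): ``Limit Distributions of Self-Normalized Sums,'' \emph{Annals of Probability}, 1, 788--809.

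Maronna, R. A. (1976): ``Robust M-Estimators of Multivariate Location and Scatter,'' \emph{Annals of Statistics}, 4, 51--67.

M\"uller, U. K. (2020): ``A More Robust t-Test,'' arXiv:2007.07065.

Owen, A. B. (2025): ``Coverage Errors for Student's t Confidence Intervals Comparable to Those in Hall (1988),'' arXiv:2501.07645.

Pinelis, I. (1994): ``Extremal Probabilistic Problems and Hotelling's $T^2$ Test under a Symmetry Condition,'' \emph{Annals of Statistics}, 22, 357--368.

Ramdas, A., and D. Martinez-Taboada (2026): ``Gaussian-Efficient Nonasymptotic Confidence Sets for Unbounded Means,'' arXiv:2610.42058.

Romano, J. P., and M. Wolf (2000): ``Finite Sample Nonparametric Inference and Large Sample Efficiency,'' \emph{Annals of Statistics}, 28, 756--778.

Stock, J. H., and J. H. Wright (2000): ``GMM with Weak Identification,'' \emph{Econometrica}, 68, 1055--1096.

Tropp, J. A. (2012): ``User-Friendly Tail Bounds for Sums of Random Matrices,'' \emph{Foundations of Computational Mathematics}, 12, 389--434.

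\endgroup
\end{document}
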